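# Continuity of Optimal Values in Convex Programs with M-convex and L-convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Closed proper M-convex and L-convex functions are known to be continuous on their effective domains. We show that this property survives constrained minimization. Consider a program in finitely many real variables whose objective and constraint functions are finite sums of such functions composed with affine maps. Its optimal value is continuous on the set of feasible right-hand sides, and its optimal solution set varies continuously over the right-hand sides for which it is nonempty. In particular, every feasible program of this kind has no duality gap. No constraint qualification, boundedness or smoothness is assumed. The proof rests on an exchange inequality for M-convex functions along prescribed vectors.

**Keywords:** Discrete convex analysis, M-convex function, L-convex function, parametric optimization, continuity, duality gap.

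## 1. Introduction

Discrete convex analysis [5] is built on two mutually conjugate classes, the M-convex and the L-convex functions. Their theory in real variables was developed by Murota–Shioura [7, 8]. In [9] the same authors proved that a closed proper function of either class is continuous on its effective domain, which is false for general closed proper convex functions.

In applications these functions are minimized. They occur as energies of nonlinear networks [5, Section 2.2] and as cost functions in inventory models [14], and one wants to know how the minimum responds to supplies, capacities and budgets. This note asks whether the continuity found in [9] passes to the optimal value. Side constraints destroy M-convexity and L-convexity, and continuity of the data does not imply continuity of the value (Examples 2.2 and 2.3). The answer therefore does not follow from [9].

Lower semicontinuity of the optimal value amounts to the absence of a duality gap. Without a constraint qualification, it was proved by Rockafellar for faithfully convex data [11] and for a separable objective under linear constraints [12], and by Tseng [13] for a separable objective under separable constraints. Bertsekas [2] and Boţ–Csetnek [3] allow nonseparable terms under linear constraints, assuming that certain sums of ε-subdifferentials are closed. Two-sided continuity is classical for linear programs and for data satisfying analyticity conditions [1]. M-convex and L-convex functions need be neither separable nor analytic.

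Call a proper function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *M/L-composite* if it is a finite sum

$$f(x)=\sum_j h_j(B_jx+c_j),$$

where the $B_j$ are arbitrary real matrices, the $c_j$ are vectors, and each $h_j$ is closed proper M-, M$^\natural$-, L- or L$^\natural$-convex. The types may be mixed. Given functions $f_0,\dots,f_m$ and $u\in\mathbb R^m$, put

$$S(u)=\{x\in\operatorname{dom}f_0\mid f_i(x)\le u_i\ (i=1,\dots,m)\},\qquad v(u)=\inf_{x\in S(u)}f_0(x).$$

Let $S^*(u)$ be the set of minimizers, and let $U=\{u\mid S(u)\ne\emptyset\}$. Linear equations are included as pairs of inequalities. Our main results are the following.

**Theorem 1.1.** *Let $f_0,\dots,f_m$ be M/L-composite, and let $u^k\to u$ with $u^k,u\in U$.*

(i) *$v(u^k)\to v(u)$ in $\mathbb R\cup\{-\infty\}$.*

(ii) *Every point of $S(u)$ is the limit of a sequence $x_k\in S(u^k)$.*

(iii) *Suppose that $S^*(u)$ and all $S^*(u^k)$ are nonempty. Then every point of $S^*(u)$ is the limit of a sequence $x_k\in S^*(u^k)$, and every cluster point of any such sequence lies in $S^*(u)$. In particular, the optimal solutions of least Euclidean norm converge.*

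**Theorem 1.2.** (i) *Let $f_0,\dots,f_m$ be M/L-composite and $D=\bigcap_{i=0}^m\operatorname{dom}f_i$. For every $u\in U$,*

$$v(u)=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in D}\Big\{f_0(x)+\sum_{i=1}^m\lambda_i(f_i(x)-u_i)\Big\}.$$

(ii) *Let $f,g$ be M/L-composite, with conjugates $f^\bullet,g^\bullet$. Then*

$$\inf_x\{f(x)+g(x)\}=\sup_p\{-f^\bullet(p)-g^\bullet(-p)\},$$

*unless the left side is $+\infty$ and the right side is $-\infty$.*

**Theorem 1.3.** *Let $f$ be M/L-composite and let $A$ be a matrix. The function*

$$V(b,c)=\inf\{f(x)-\langle c,x\rangle\mid Ax=b\}$$

*is jointly continuous on the set where it is finite.*

The theorems of [9] are the case of Theorem 1.1 (i) in which the constraints fix $x$. Another case is the infimal convolution of two closed proper L-convex functions, which need not be L-convex.

Theorem 1.2 (i) extends the separable results of [12, 13], and is not comparable with the results for analytic data. We know of no earlier proof of the upper semicontinuity in Theorem 1.1 (i), even for separable nonlinear constraints. Theorem 1.3 cannot be extended to nonlinear constraints (Example 3.6).

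## 2. Preliminaries

### 2.1. M-convex and L-convex functions

Let $N=\{1,\dots,n\}$. For $X\subseteq N$ we write $\chi_X$ for the characteristic vector and $x(X)=\sum_{i\in X}x(i)$. We put $\chi_i=\chi_{\{i\}}$ and $\mathbf 1=\chi_N$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm, and $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *M-convex* if it has the following property.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ such that, for all sufficiently small $\alpha>0$,
$$f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\le f(x)+f(y).$$

A convex function $g$ is *L-convex* if it has the following two properties, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

**(LF1)** $g(p\vee q)+g(p\wedge q)\le g(p)+g(q)$ for all $p,q$.

**(LF2)** There is $\rho\in\mathbb R$ with $g(p+\alpha\mathbf 1)=g(p)+\alpha\rho$ for all $p$ and all $\alpha\in\mathbb R$.

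The closed proper M$^\natural$-convex and L$^\natural$-convex functions have the forms $\hat f(-x(N),x)$ and $\hat g(0,p)$. Here $\hat f$ and $\hat g$ are closed proper M-convex and L-convex functions of $n+1$ variables. The two variants therefore add nothing to the class of M/L-composite functions.

Every closed proper convex function of one variable is L$^\natural$-convex, and $\max_i p(i)$ and $\log\sum_i e^{p(i)}$ are L-convex. Hence closed proper separable convex functions, convex quadratic functions, proper polyhedral convex functions and the functions of geometric programming in convex form are all M/L-composite.

We use one result from the theory of these functions.

**Theorem 2.1** ([7, Theorem 1.1]). *The conjugate of a closed proper M-convex function is closed proper L-convex.*

### 2.2. Basic facts from convex analysis

We follow the terminology of [10] and write $\operatorname{ri}$ for the relative interior. For general convex data, either half of continuity can fail.

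**Example 2.2** (cf. [10, Section 9]). The function $\exp(-\sqrt{x_1x_2})$ is convex and continuous on the polyhedron $\mathbb R^2_+$. Its infimum subject to $x_2=b$ is $0$ for $b>0$ and $1$ for $b=0$. The value is not lower semicontinuous at $0$. □

**Example 2.3.** Minimize $t$ subject to $\sqrt{(t-x)^2+2y^2}-t-x\le0$ and $(x,y)=(b_1,b_2)$. All the data are convex and Lipschitz. The value is $b_2^2/(2b_1)$ for $b_1>0$, and $0$ at $b=0$. This is the function of [9, Example 2.2], which is not upper semicontinuous on its domain. □

Let $H\subseteq\mathbb R^n$ be a finite set. A *cell* of $H$ is a cone

$$\{d\mid\sigma_h\langle h,d\rangle\ge0\ (h\in H)\},\qquad \sigma\in\{+1,-1\}^H.$$

Two vectors $a,b$ lie in a common cell if and only if $\langle h,a\rangle\langle h,b\rangle\ge0$ for all $h\in H$.

A finite set $R$ of nonzero vectors is a *generating set* for $H$ if every $d\in\mathbb R^n$ can be written as

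$$d=\sum_{r\in R}t_r\,r,\qquad t_r\ge0,\tag{2.1}$$

with all $r$ such that $t_r>0$ lying in one cell. We call (2.1) a *conformal decomposition*, as in [12].

Generating sets exist because the cells are finitely many polyhedral cones covering $\mathbb R^n$. If $H$ contains $\chi_1,\dots,\chi_n$, the norm is linear on each cell. If in addition $\|r\|=1$ for all $r\in R$, then (2.1) gives $\|d\|=\sum_r t_r$.

## 3. Conformal Functions and Continuity of Optimal Values

We call a closed proper convex function $f$ *$H$-conformal* if

$$f(x+a)+f(x+b)\le f(x)+f(x+a+b)\tag{3.1}$$

for all $x$ and all $a,b$ in a common cell of $H$. We call $f$ *conformal* if this holds for some finite $H$.

Inequality (3.1) is familiar for separable convex functions, where the cells are orthants. Its version for a finite family of cones underlies the test sets of Murota–Saito–Weismantel [6] and Lee–Onn–Weismantel [4] for nonlinear integer programs.

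The following rules are immediate.

- Affine functions are conformal.
- An $H$-conformal function is $H'$-conformal for every finite $H'\supseteq H$. Hence a proper finite sum of conformal functions is conformal.
- If $f$ is $H$-conformal, then $f(Bx+c)$ is $B^{\mathrm T}H$-conformal whenever it is proper.

**Theorem 3.1.** *A closed proper L-convex function satisfies* (3.1) *whenever*
$$(a(i)-a(j))(b(i)-b(j))\ge0\qquad(i,j\in N).$$

*Proof.* See Section 4.1. □

**Theorem 3.2.** *If $g$ is $H$-conformal and $R$ is a generating set for $H$, then $g^\bullet$ is $R$-conformal.*

*Proof.* See Section 4.2. □

These two theorems give an exchange property of M-convex functions. In (M-EXC) one can only assert that some direction of exchange exists. Here the exchanged vector is prescribed.

**Theorem 3.3.** *A closed proper M-convex function satisfies* (3.1) *whenever*
$$a(X)\,b(X)\ge0\qquad(X\subseteq N).$$

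*Proof.* See Section 4.3. □

Neither condition can be weakened. If the condition of Theorem 3.1 fails for $i,j$, the L-convex function $(p(i)-p(j))^2$ violates (3.1). For Theorem 3.3, suppose that $a(N)=b(N)=0$ and $a(X)b(X)<0$. Then (3.1) fails at $x=0$ for the function equal to $x(X)^2$ on the hyperplane $x(N)=0$ and to $+\infty$ elsewhere. This function satisfies (M-EXC): choose $j$ on the same side of $X$ as $i$ whenever possible.

By Theorems 3.1 and 3.3, every M/L-composite function is conformal. We shall prove Theorems 1.1–1.3 for all conformal functions. The main step is to split an almost feasible point into a large move within the feasible set and a small correction.

**Theorem 3.4.** *Let $f_0,\dots,f_m$ be conformal, $u\in U$, and $x\in\operatorname{ri}S(u)$. Let $u^k\to u$ and $y_k\in S(u^k)$, where $(y_k)$ may be unbounded. Then one can write $y_k-x=a_k+w_k$ so that the following hold.*

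(a) *$w_k\to0$, $f_0(x+w_k)\to f_0(x)$, and $x+w_k\in S(u^k)$ for all large $k$.*

(b) *$f_0(x+a_k)\le f_0(y_k)+\varepsilon_k$ for some sequence $\varepsilon_k\to0$.*

(c) *For each $\theta\in(0,1)$, we have $x+\theta a_k\in S(u)$ for all large $k$.*

*Proof.* See Section 4.4. □

Part (a) yields upper semicontinuity of $v$, and parts (b) and (c) yield lower semicontinuity. The argument of [9] applies [10, Theorem 10.2] to a closed function with a locally simplicial domain. It is not available for $v$, which may have neither property.

**Example 3.5.** Take the zero objective and the constraints $x_1^2\le u_1$, $x_1=u_2$ and $e^{-x_2}\le u_3$. The value is the indicator function of $\{u_1\ge u_2^2,\ u_3>0\}$. This set is neither closed nor locally simplicial. □

**Example 3.6.** The function $x_1^2/2-x_2$ is separable convex, and

$$\inf\{c_2x_2-c_1x_1\mid x_1^2/2-x_2\le0\}=-\frac{c_1^2}{2c_2}\qquad(c_2>0).$$

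The value at $c=0$ is $0$. Thus a single nonlinear constraint can destroy continuity with respect to the cost vector. □

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Let $g$ be closed proper L-convex. Renumber $N$ so that $a+b$ is nonincreasing. By the hypothesis, $a$ and $b$ then both lie in

$$C=\{d\mid d(1)\ge\dots\ge d(n)\}.$$

Call $a\in C$ *good* if

$$g(p+a)+g(p+b)\le g(p)+g(p+a+b)\qquad(p\in\mathbb R^n,\ b\in C).$$

In checking this we may assume that $p$ and $p+a+b$ lie in $\operatorname{dom}g$. Every multiple of $\mathbf 1$ is good by (LF2).

We next show that $a=\lambda\chi_X$ is good for $\lambda\ge0$ and $X=\{1,\dots,k\}$ with $1\le k<n$. This is a variant of [8, Proposition 3.10]. By (LF2) we may assume $b(k+1)=0$, so that $b\ge0$ on $X$ and $b\le0$ on $N\setminus X$. Put $q=p+a+b$ and $s=p\wedge q\in\operatorname{dom}g$. Comparing coordinates on $X$ and on $N\setminus X$ gives

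$$q\vee(s+\lambda\mathbf 1)=p+b+\lambda\mathbf 1,\qquad q\wedge(s+\lambda\mathbf 1)=s+a,$$
$$p\vee(s+a)=p+a,\qquad p\wedge(s+a)=s.$$

Hence (LF1) and (LF2) imply

$$g(p+b)+g(s+a)\le g(q)+g(s),\qquad g(p+a)+g(s)\le g(p)+g(s+a).$$

The first inequality shows that $g(s+a)$ is finite. Adding the two proves that $a$ is good.

Finally, let $a',a''$ be good and put $a=a'+a''$. Goodness of $a'$, applied with $a''+b$ in place of $b$, shows that $g(p+a')$ is finite. Goodness of $a''$ and of $a'$ then gives

$$g(p+a)+g(p+a'+b)\le g(p+a')+g(p+a+b),$$
$$g(p+a')+g(p+b)\le g(p)+g(p+a'+b).$$

The first inequality shows that $g(p+a'+b)$ is finite, and adding the two shows that $a$ is good. Every vector of $C$ is a sum of vectors of the two kinds treated above, so the proof is complete. □

### 4.2. Proof of Theorem 3.2

We adapt the standard proof that the conjugate of a submodular function is supermodular [5, Chapter 8]. Put $f=g^\bullet$, which is closed proper convex. Suppose that $\langle r,a\rangle\langle r,b\rangle\ge0$ for all $r\in R$.

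Let $p,q\in\operatorname{dom}g$, and take a conformal decomposition of $q-p$. Let $s$ be the sum of the terms $t_r r$ with $\langle r,a\rangle\ge0$ and $\langle r,b\rangle\ge0$, and let $s'$ be the sum of the remaining terms. For each remaining term both inner products are nonpositive. Thus

$$q=p+s+s',\qquad\langle s,a\rangle\ge0,\qquad\langle s',b\rangle\le0.$$

Since $s$ and $s'$ lie in a common cell of $H$, we have $g(p+s)+g(p+s')\le g(p)+g(q)$. Therefore

$$\begin{aligned}
f(x+a+b)+f(x)&\ge\langle p+s,x+a+b\rangle+\langle p+s',x\rangle-g(p+s)-g(p+s')\\
&\ge\langle p,x+a\rangle+\langle q,x+b\rangle+\langle s,a\rangle-\langle s',b\rangle-g(p)-g(q)\\
&\ge\big(\langle p,x+a\rangle-g(p)\big)+\big(\langle q,x+b\rangle-g(q)\big).
\end{aligned}$$

Taking the supremum over $p$ and $q$ gives (3.1). □

### 4.3. Proof of Theorem 3.3

Let $f$ be closed proper M-convex. By Theorems 2.1 and 3.1, $f^\bullet$ is $H$-conformal for $H=\{\chi_i-\chi_j\mid i<j\}$.

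Every vector is a nonnegative combination of $\pm\mathbf 1$ and the characteristic vectors of its upper level sets. These vectors lie in one cell of $H$. Hence

$$R=\{\chi_X\mid\emptyset\ne X\subseteq N\}\cup\{-\mathbf 1\}$$

is a generating set for $H$. By Theorem 3.2, $f=f^{\bullet\bullet}$ is $R$-conformal, which is the assertion. □

### 4.4. Proof of Theorem 3.4

The following lemma takes the place of Lemmas 4.4 and 4.7 of [9].

**Lemma 4.1.** *Let $f$ be conformal and $x\in\operatorname{dom}f$. There are $\delta>0$ and a polytope $T$ with $x\in T\subseteq\operatorname{dom}f$ such that*

$$x+\delta\,\frac{y-x}{\|y-x\|}\in T\qquad(y\in\operatorname{dom}f,\ y\ne x).\tag{4.1}$$

*Moreover, $f$ is continuous on $\operatorname{dom}f$.*

*Proof.* Let $f$ be $H$-conformal, where $H$ contains $\chi_1,\dots,\chi_n$. Let $R$ be a generating set of vectors of norm one. Let $R_x$ consist of those $r\in R$ for which $x+tr\in\operatorname{dom}f$ for some $t>0$. Choose $\delta>0$ with $x+\delta r\in\operatorname{dom}f$ for all $r\in R_x$, and let $T$ be the convex hull of $x$ and these points.

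For $y\in\operatorname{dom}f$, take a conformal decomposition $y-x=\sum_r t_r r$. Inequality (3.1) with $a=t_r r$ and $b=y-x-t_r r$ gives $x+t_r r\in\operatorname{dom}f$. So $r\in R_x$ whenever $t_r>0$. Since $\sum_r t_r=\|y-x\|$, we obtain (4.1).

The function $f$ is bounded above on $T$ by its largest value $M$ at a vertex. For $y\in\operatorname{dom}f$ with $\|y-x\|\le\delta$, convexity and (4.1) give

$$f(y)\le f(x)+\frac{\|y-x\|}{\delta}\,(M-f(x)).$$

As $f$ is closed, it is continuous at $x$ relative to $\operatorname{dom}f$. □

*Proof of Theorem 3.4.* Put $D=\bigcap_{i=0}^m\operatorname{dom}f_i$, and let $L$ be the linear subspace parallel to the affine hull of $S(u)$. As in [11], we separate the constraints that are tight on all of $S(u)$ from the others. Put

$$I=\{i\ge1\mid f_i(x)=u_i\}.$$

For $a\in L$, the point $x-ta$ lies in $S(u)$ for small $t>0$. Since $x$ lies between $x-ta$ and $x+a$, convexity gives

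$$f_i(x+a)\ge u_i\qquad(i\in I,\ a\in L).\tag{4.2}$$

Choose a finite set $H$ such that all the $f_i$ are $H$-conformal and $H$ contains both $\chi_1,\dots,\chi_n$ and a basis $H_0$ of $L^\perp$. Let $R$ be a generating set of vectors of norm one. Take conformal decompositions $y_k-x=\sum_r t_{kr}r$, and define

$$a_k=\sum_{r\in R\cap L}t_{kr}\,r,\qquad w_k=\sum_{r\in R\setminus L}t_{kr}\,r.$$

By (3.1),

$$f_i(x+a_k)+f_i(x+w_k)\le f_i(x)+f_i(y_k)\qquad(i=0,\dots,m).\tag{4.3}$$

In particular, $x+a_k$ and $x+w_k$ lie in $D$. From (4.2) and (4.3) we get

$$f_i(x+w_k)\le f_i(y_k)\le u_i^k\qquad(i\in I).\tag{4.4}$$

*Step 1: $w_k\to0$.* Suppose not. After passing to a subsequence, we may assume that $\|w_k\|\ge\eta>0$, that all the decompositions use one cell $C$, and that $d_k=w_k/\|w_k\|$ converges to some $d$.

Each $d_k$ lies in the convex hull of the finite set $(R\cap C)\setminus L$, and hence so does $d$. The function $z\mapsto\sum_{h\in H_0}|\langle h,z\rangle|$ is linear on $C$ and positive on $(R\cap C)\setminus L$. It is therefore positive at $d$, so $d\notin L$.

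Apply Lemma 4.1 at $x$ to $f_0+\dots+f_m$, whose domain is $D$. It gives $x+\delta d_k\in T$ for all $k$. Since $T$ is closed, $x+\delta d\in T\subseteq D$.

Let $0<t\le\min\{\delta,\eta\}$. For $i\in I$, convexity and (4.4) give $f_i(x+td_k)\le\max\{u_i,u_i^k\}$. Since $f_i$ is closed, $f_i(x+td)\le u_i$. For $i\ge1$ outside $I$, we have $f_i(x)<u_i$ and $f_i(x+\delta d)<+\infty$, so $f_i(x+td)<u_i$ for small $t$. Thus $x+td\in S(u)$ for small $t>0$. This implies $d\in L$, a contradiction.

*Step 2: proof of* (a) *and* (b). By Step 1 and Lemma 4.1,

$$\varepsilon_k=\max_{0\le i\le m}|f_i(x+w_k)-f_i(x)|\to0.$$

For $i\ge1$ outside $I$, it follows that $f_i(x+w_k)<u_i^k$ for large $k$. Together with (4.4), this proves (a). Inequality (4.3) also gives

$$f_i(x+a_k)\le f_i(y_k)+\varepsilon_k\qquad(i=0,\dots,m),\tag{4.5}$$

which contains (b).

*Step 3: proof of* (c). Fix $\theta\in(0,1)$. By convexity, $x+\theta a_k\in D$. For $i\ge1$ outside $I$ and large $k$, (4.5) gives

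$$f_i(x+\theta a_k)\le(1-\theta)f_i(x)+\theta(u_i^k+\varepsilon_k)<u_i.$$

Now fix $i\in I$, and define

$$\varphi(a)=f_i(x+a)-u_i\quad(a\in L),\qquad Z=\{a\in L\mid\varphi(a)\le0\}.$$

We must show that $\theta a_k\in Z$ for large $k$. By (4.2) and (4.5), we have $\varphi\ge0$ and $\varphi(a_k)\to0$. The set $Z$ is closed and convex. It contains $S(u)-x$, so it has $0$ in its interior relative to $L$.

Suppose that $a'=\sum_{r\in R\cap L}t'_r r$ with $0\le t'_r\le t_{kr}$. Then $a'$ and $a_k-a'$ lie in $L$ and in a common cell. Hence (3.1), $\varphi(0)=0$ and $\varphi\ge0$ imply

$$\varphi(a')\le\varphi(a_k).\tag{4.6}$$

Suppose that $\theta a_k\notin Z$ along a subsequence. Refine it so that $t_{kr}\to t_r\in[0,+\infty]$ for each $r\in R\cap L$. Write $a_k=b_k+c_k$, where $b_k$ collects the terms with $t_r<+\infty$ and $c_k$ collects the others.

The sequence $b_k$ converges to some $b\in L$. By (4.6) and closedness, $b\in Z$. Hence $\theta b$ is in the interior of $Z$ relative to $L$ [10, Theorem 6.1], and $\theta b_k\in Z$ for large $k$.

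If $t_r=+\infty$ and $t\ge0$, then (4.6) gives $\varphi(tr)\le\varphi(a_k)$ for large $k$, and so $tr\in Z$. Each such $r$ is thus a direction of recession of $Z$ [10, Theorem 8.3]. It follows that $\theta a_k=\theta b_k+\theta c_k\in Z$ for large $k$, a contradiction. □

### 4.5. Proof of Theorem 1.1

Choose $y_k\in S(u^k)$ with $f_0(y_k)\le\max\{v(u^k),-k\}+1/k$. Then

$$\gamma:=\liminf_k v(u^k)=\liminf_k f_0(y_k).$$

Let $x\in\operatorname{ri}S(u)$, and apply Theorem 3.4.

(i) Part (a) gives $\limsup_k v(u^k)\le f_0(x)$. By convexity, the infimum of $f_0$ over $\operatorname{ri}S(u)$ is $v(u)$. Hence $\limsup_k v(u^k)\le v(u)$.

For $\theta\in(0,1)$ and large $k$, parts (b) and (c) give

$$v(u)\le f_0(x+\theta a_k)\le(1-\theta)f_0(x)+\theta\,(f_0(y_k)+\varepsilon_k).$$

Thus $v(u)\le(1-\theta)f_0(x)+\theta\gamma$. Letting $\theta\to1$ yields $v(u)\le\gamma$, also when $\gamma=-\infty$.

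(ii) By part (a), the distance from $x$ to $S(u^k)$ tends to zero for every $x\in\operatorname{ri}S(u)$. Since $\operatorname{ri}S(u)$ is dense in $S(u)$, the same holds for every $x\in S(u)$.

(iii) Consider the program with zero objective and constraint functions $f_0,\dots,f_m$. Its feasible set at $(v(u^k),u^k)$ is $S^*(u^k)$, and these right-hand sides converge to $(v(u),u)$ by (i). So (ii) gives the first assertion. The second follows from (i) and the closedness of the $f_i$.

The sets $S^*(u^k)$ and $S^*(u)$ are closed and convex. Let $z_k$ and $z$ be their points of least Euclidean norm. The first assertion gives $\limsup_k\|z_k\|_2\le\|z\|_2$. By the second, every cluster point of $(z_k)$ lies in $S^*(u)$ and therefore equals $z$. □

### 4.6. Proof of Theorem 1.2

(i) The right side is at most $v(u)$ by weak duality, so we may assume that $v(u)$ is finite. The function $v$ is convex, and it equals $+\infty$ outside $U$. By Theorem 1.1 (i), it is lower semicontinuous at $u$.

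Let $\gamma<v(u)$. The point $(u,\gamma)$ is strictly separated from the closure of the epigraph of $v$. The separating hyperplane is not vertical, because the epigraph contains $(u,v(u))$. Hence there is $\lambda$ with

$$v(u')+\langle\lambda,u'-u\rangle\ge\gamma\qquad(u'\in\mathbb R^m).$$

Since $v$ is nonincreasing, $\lambda\ge0$. For $x\in D$, take $u'=(f_1(x),\dots,f_m(x))$ and use $f_0(x)\ge v(u')$. This shows that the inner infimum for $\lambda$ is at least $\gamma$, which proves (i).

(ii) If $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, apply (i) to the minimization of $f(x)+g(y)$ subject to $x-y=0$. If the right side is greater than $-\infty$, then the functions $f^\bullet(p)$ and $g^\bullet(-p)$ have a common point in their domains. They are conformal by Theorem 3.2, and the case just proved, applied to them, gives the same equality. □

### 4.7. Proof of Theorem 1.3

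Put $P=A(\operatorname{dom}f)$ and $Q=\operatorname{dom}f^\bullet+\operatorname{range}A^{\mathrm T}$. For $b\in P$, Theorem 1.2 (i) gives

$$-V(b,c)=\inf\{f^\bullet(p)-\langle\lambda,b\rangle\mid p-A^{\mathrm T}\lambda=c\}.\tag{4.7}$$

Hence $V$ is finite exactly on $P\times Q$. The objective in (4.7) is conformal in $(p,\lambda)$ by Theorem 3.2. By Theorem 1.1 (i), $V$ is therefore continuous in each argument separately on $P\times Q$. It is convex in $b$ and concave in $c$.

Let $(b_k,c_k)\to(b,c)$ in $P\times Q$. Write $b=Ax$ with $x\in\operatorname{dom}f$, and let $T$ be the polytope of Lemma 4.1. Then $AT\subseteq P$, and $P-b$ lies in the cone generated by $AT-b$. Near the origin this cone coincides with the polytope $AT-b$. So for large $k$ we can write

$$b_k=(1-\tau_k)b+\tau_kb_k',\qquad b_k'\in AT,\quad 0\le\tau_k\le 1,\quad\tau_k\to0.$$

If $b^1,\dots,b^l$ are the vertices of $AT$, convexity gives

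$$V(b_k,c_k)\le(1-\tau_k)V(b,c_k)+\tau_k\max_jV(b^j,c_k).$$

By continuity in the second argument, the right side tends to $V(b,c)$. Thus $V$ is upper semicontinuous on $P\times Q$.

The set $Q$ is likewise a linear image of the domain of a conformal function, namely the objective in (4.7). The same argument, applied to $-V$ with the two arguments interchanged, gives lower semicontinuity. □

## References

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer: *Non-Linear Parametric Optimization* (Birkhäuser, Basel, 1983).

[2] D.P. Bertsekas: Extended monotropic programming and duality. *Journal of Optimization Theory and Applications*, **139** (2008), 209–225.

[3] R.I. Boţ and E.R. Csetnek: On a zero duality gap result in extended monotropic programming. *Journal of Optimization Theory and Applications*, **147** (2010), 473–482.

[4] J. Lee, S. Onn and R. Weismantel: On test sets for nonlinear integer maximization. *Operations Research Letters*, **36** (2008), 439–443.

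[5] K. Murota: *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[6] K. Murota, H. Saito and R. Weismantel: Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters*, **32** (2004), 468–472.

[7] K. Murota and A. Shioura: Conjugacy relationship between M-convex and L-convex functions in continuous variables. *Mathematical Programming*, **101** (2004), 415–433.

[8] K. Murota and A. Shioura: Fundamental properties of M-convex and L-convex functions in continuous variables. *IEICE Transactions on Fundamentals of Electronics, Communications and Computer Sciences*, **E87-A** (2004), 1042–1052.

[9] K. Murota and A. Shioura: Note on the continuity of M-convex and L-convex functions in continuous variables. *Journal of the Operations Research Society of Japan*, **51** (2008), 265–273.

[10] R.T. Rockafellar: *Convex Analysis* (Princeton University Press, Princeton, 1970).

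[11] R.T. Rockafellar: Ordinary convex programs without a duality gap. *Journal of Optimization Theory and Applications*, **7** (1971), 143–148.

[12] R.T. Rockafellar: *Network Flows and Monotropic Optimization* (Wiley, New York, 1984).

[13] P. Tseng: Some convex programs without a duality gap. *Mathematical Programming*, **116** (2009), 553–578.

[14] P. Zipkin: On the structure of lost-sales inventory models. *Operations Research*, **56** (2008), 937–944.
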